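\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{At Fixed Noise, the $q$-ary Li-M\'edard Inequality Extends Only $\Theta(1/\log^2 q)$ Below the Shannon Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barnes and \"Ozg\"ur showed that if dictators are optimal for Shannon information, then they are optimal for the $\alpha$th moment of the noise operator for $1\le\alpha\le2$. On the binary cube, optimality is now known to continue down to $\alpha=1/2$. Their argument applies to an alphabet of any size $q$, and we show that in this generality its endpoint $\alpha=1$ cannot be lowered. For a fixed correlation $0<\rho<1$ and $q\to\infty$, the smallest exponent at which dictators are optimal among sets of measure $1/q$ in all dimensions is $1-(c(\rho)+o(1))/\log^2q$. Here $c(\rho)=4h(\rho)/(\rho(1-\rho))-4\log2$ and $h$ is the binary entropy. For the symmetrized problem we obtain the same order and determine the constant within a factor of $4/3$.
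\end{abstract}

\section{Introduction}
Courtade and Kumar \cite{ck} asked in 2014 which one-bit summary of a noisy binary string says the most about the original string, and conjectured that nothing beats a single coordinate. We study the moment form of this question over the alphabet $[q]=\{1,\ldots,q\}$. Let $X$ be uniform on $[q]^n$. Form $Y$ by keeping each coordinate independently with probability $0<\rho<1$, and otherwise replacing it by a fresh uniform symbol. The noise operator is $T_\rho f(x)=\E[f(Y)\mid X=x]$.

We call $f:[q]^n\to\{0,1\}$, or the set that it indicates, a \emph{cell} if its mean is $1/q$. The \emph{dictators} are the cells $f_0(y)=\one\{y_i=a\}$. A \emph{balanced partition} is a map $F:[q]^n\to[q]$ whose level sets are all cells, such as $F_0(y)=y_1$. For real $\alpha$ put
\begin{equation}\label{eq:N}
N_\alpha(f)=\sum_{x\in[q]^n}(T_\rho f(x))^\alpha,\qquad
N^\sym_\alpha(F)=\sum_{j=1}^qN_\alpha(\one\{F=j\}).
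\end{equation}
An informative function makes these sums large when $\alpha>1$ and small when $0<\alpha<1$.

For $q=2$, Li and M\'edard \cite{lm} conjectured that dictators maximize $N_\alpha$ for $1\le\alpha\le2$. Barnes and \"Ozg\"ur \cite{bo} proved that this statement, in either its plain or its symmetrized form, is equivalent to the corresponding statement about Shannon entropy. They did so by showing, with a rule of signs due to Laguerre \cite{laguerre}, that the functions
\begin{equation}\label{eq:g}
g_f(\alpha)=N_\alpha(f)-N_\alpha(f_0),\qquad g^\sym_F(\alpha)=N^\sym_\alpha(F)-N^\sym_\alpha(F_0)
\end{equation}
have at most four zeros unless they vanish identically. Two zeros are at $0$ and $1$. In their example of three-bit majority a third lies above $2$, and the fourth enters $(0,1)$ as the noise decreases. How far the range $[1,2]$ can be extended downward depends on how close this fourth zero can come to $1$.

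The binary case has since been settled. The Courtade-Kumar conjecture was proved in \cite{chen,kt,mb}, and its Hellinger strengthening in \cite{openai}. Using estimates from \cite{openai}, Yu \cite{yu78} reached $\alpha=7/8$. Javanmard, Mirrokni and Woodruff \cite{jmw} proved the symmetrized inequality on $[1/2,9]$, with an independent proof at $1/2$ in \cite{cwy}, and Ky \cite{ky} proved the unsymmetrized inequality at $1/2$. Below $1/2$, large majorities win at low noise \cite{jmw}. So for $q=2$ there is a good deal of room below the Shannon exponent.

The Barnes-\"Ozg\"ur argument uses only that a noisy dictator takes two values and that dictators maximize $N_2$. Both facts hold for every $q$. We show that the room below $1$ disappears as $q$ grows, and for fixed $\rho$ we find its exact asymptotic size in the unsymmetrized problem. The closest work that we know for this channel is that of Gu and Polyanskiy \cite{gp}, which concerns the contraction of Shannon entropy for arbitrary input distributions. We know of no earlier determination of the lower exponent for $q>2$.

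The scale $1/\log^2q$ has a simple source. At $\alpha=1-\delta$, a cell is scored to second order by the mean of a log-likelihood ratio, less $\delta/2$ times its second moment. For a dictator this ratio has variance of order $\log^2q$. Spreading the information over two coordinates halves the variance and lowers the mean by only a constant. The work lies in proving that no cell, in any dimension, makes an asymptotically better trade than the event ``at least two coordinates equal $1$.'' We reduce this to a sharp inequality for the entropy of a randomly thinned set.

\section{Main Results}
Logarithms are natural, and $h(u)=-u\log u-(1-u)\log(1-u)$. Since $g_f(0)=g_f(1)=0$, the functions
$$G_f(\alpha)=\frac{g_f(\alpha)}{\alpha(\alpha-1)},\qquad G^\sym_F(\alpha)=\frac{g^\sym_F(\alpha)}{\alpha(\alpha-1)}$$
extend analytically to all real $\alpha$. They are positive exactly when the dictator is beaten. For instance, $G^\sym_F(1)=q^n\big(I(F(Y);X)-I(Y_1;X)\big)$. Let
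$$\mathcal I_q=\{\alpha: G_f(\alpha)\le0\text{ for every $n$ and every cell $f$ on $[q]^n$}\},\qquad\alpha_q=\inf\mathcal I_q .$$
Define $\mathcal I^\sym_q$ and $\alpha^\sym_q$ in the same way from balanced partitions. All of these depend on $\rho$. Both sets are intervals containing $2$ (Lemma \ref{lem:interval}), and summing over cells gives $\mathcal I_q\subseteq\mathcal I^\sym_q$. Put
$$c(\rho)=\frac{4h(\rho)}{\rho(1-\rho)}-4\log2 .$$

\begin{thm}\label{thm1}
For each fixed $0<\rho<1$,
$$\lim_{q\to\infty}(1-\alpha_q)\log^2q=c(\rho).$$
More precisely, fix $b>0$, let $\alpha=1-b/\log^2q$, and let $q$ be sufficiently large in terms of $\rho$ and $b$.
\begin{enumerate}
\item If $b<c(\rho)$, then $N_\alpha(f)>N_\alpha(f_0)$ for every $n$ and every cell $f$ that is not a dictator.
\item If $b>c(\rho)$, then $N_\alpha(f)<N_\alpha(f_0)$ for some cell $f$ in dimension $n=\lfloor\sqrt{2q}\rfloor$.
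\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
For each fixed $0<\rho<1$, as $q\to\infty$,
$$c(\rho)-o(1)\le(1-\alpha^\sym_q)\log^2q\le c(\rho)+4\log2+o(1).$$
The upper bound is witnessed by balanced partitions of $[q]^2$.
\end{thm}

Since $h(\rho)\ge4\rho(1-\rho)\log2$, we have $c(\rho)\ge c(1/2)=12\log2$. The two constants in Theorem \ref{thm2} are therefore within a factor of $4/3$.

For fixed $\rho$, the theorems show that the exponents $\alpha\le2$ at which dictators are optimal on all large alphabets are exactly those in $[1,2]$, with or without symmetrization. In particular, for any fixed $\alpha<1$ there are alphabets on which dictators are optimal for Shannon entropy but not at $\alpha$. No argument valid for all alphabets can then extend the equivalences of \cite{bo} down to $\alpha$.

We do not determine the constant in Theorem \ref{thm2}. Our estimates are uniform in $n$, but we make no claim of uniformity as $\rho$ tends to $0$ or $1$.

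\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
We first reduce the problem to an expansion around $\alpha=1$. The constructions come next, as they are the easier half. The remaining subsections prove part 1 of Theorem \ref{thm1}. Throughout,
$$\eps=1-\rho,\qquad s=\log q,\qquad\delta=b/s^2,$$
where $b>0$ is fixed and $q$ is large. The positive constants $C,C_1,c_0,c_1$, and the constants in asymptotic notation, may depend on $\rho$ and $b$ but never on $n$.

\subsection{The optimal exponents form an interval}
The next lemma is the argument of \cite{bo}, stated in terms of intervals as in \cite{yuphi}. We use Laguerre's rule \cite{laguerre}, \cite[Lemma 1]{bo}: if $\lambda_1<\cdots<\lambda_N$ and all $a_i\ne0$, then the number of real zeros of $\sum_ia_ie^{\lambda_i\alpha}$, with multiplicity, is at most the number of sign changes in $(a_i)$.

\begin{lem}\label{lem:interval}
For every $q\ge2$, the sets $\mathcal I_q$ and $\mathcal I^\sym_q$ are intervals containing $2$.
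\end{lem}
\begin{proof}
On functions of mean zero $T_\rho$ has $L^2$ norm $\rho$, and $f_0-1/q$ attains it. All cells have the same variance, so $G_f(2)\le0$.

Suppose that $\alpha_1<\alpha<\alpha_2$, with $G_f(\alpha)>0$ and $G_f(\alpha_1),G_f(\alpha_2)\le0$. Then $G_f$ has a zero on each side of $\alpha$, so $g_f$ has at least four zeros. Since $T_\rho f_0$ takes two values, the exponential sum $g_f$ has at most two negative coefficients. It must therefore have exactly four sign changes and a positive last coefficient. Hence $G_f$ is eventually positive, and has at least two zeros to the right of $\alpha$, counting multiplicity. This gives $g_f$ five zeros, a contradiction. Thus each set $\{G_f\le0\}$ is an interval containing $2$, and so is their intersection. The same proof applies to $G_F^\sym$.
\end{proof}

\subsection{Expansion around $\alpha=1$}
We set up notation on an arbitrary product $\Omega_1\times\cdots\times\Omega_n$ of finite sets, where the noise resamples coordinate $i$ uniformly from $\Omega_i$. Write $\av{\cdot}$ for a uniform average, and put
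$$\kl(a,a')=a\log(a/a')-a+a',\qquad\Ent(v)=\av{\kl(v,\av v)}.$$
The function $\kl$ is jointly convex, and $\kl(a,a')\ge(\sqrt a-\sqrt{a'})^2$.

Let $A$ be a set of measure $e^{-\sigma}$, with density $v=e^\sigma\one_A$. From now on $X$ is uniform \emph{on $A$}. Let $S\subseteq[n]$ contain each index independently with probability $\rho$, let $Y'$ be uniform on the whole product, and let $X,S,Y'$ be independent. Set $Y_i=X_i$ for $i\in S$ and $Y_i=Y_i'$ otherwise. Then $Y$ has density $T_\rho v$. Define
$$L=\log T_\rho v(Y),\qquad\Delta(A)=\rho\sigma-\E L=\rho\Ent(v)-\Ent(T_\rho v).$$
Note that $L\le\sigma$, and that $\PP(L<-r)\le e^{-r}$ for $r\ge0$.

On $[q]^n$, let
$$\Phi(z)=\frac{z-z^{1-\delta}}{\delta},\qquad J(f)=\av{\Phi(qT_\rho f)}.$$
For a cell $f=\one_A$, the difference $J(f)-J(f_0)$ is a positive multiple of $G_f(1-\delta)$, with a factor that does not depend on $f$. Moreover $J(f)=\E(1-e^{-\delta L})/\delta$. The bounds on $L$ and Taylor's theorem give
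\begin{equation}\label{eq:taylor}
J(f)\le\E L,\qquad J(f)=\E L-\frac b2\E(L/s)^2+O(1/s).
\end{equation}
Since $qT_\rho f_0=\eps+\rho qf_0$, we have $J(f_0)=\rho s-h(\rho)-b\rho/2+o(1)$. Hence, uniformly over cells,
\begin{equation}\label{eq:gap}
J(f)-J(f_0)=h(\rho)-\Delta(A)+\frac b2\big(\rho-\E(L/s)^2\big)+o(1).
\end{equation}

\subsection{Constructions that beat the dictator}\label{sec:constr}
We have $|\Phi'|\le Cs$ on $[1/q,q]$ and $|\Phi|\le Cs/q$ on $[0,1/q]$. As $T_\rho$ contracts $L^1$, changing an indicator on a set of measure $O(q^{-3/2})$ changes $J$ by $o(1)$. We use this to correct the measures of our sets.

In both constructions the function $z=qT_\rho f$ has the following form, for a constant $\kappa$. There are three sets $E_0,E_1,E_2$ on which, up to factors $1+O(q^{-1/2})$,
\begin{center}
\begin{tabular}{c|ccc}
 & $E_0$ & $E_1$ & $E_2$\\ \hline
value of $z$ & $\eps^2$ & $\kappa\rho\eps\sqrt q$ & $\rho^2q$\\
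mass $\av{z\one_{E_j}}$ & $\eps^2$ & $2\rho\eps$ & $\rho^2$
\end{tabular}
\end{center}
Outside these sets $1\le z\le q$ and the total mass is $O(q^{-1/2})$. Expanding as in \eqref{eq:taylor} gives
$$J(f)=\rho s-2h(\rho)+2\rho\eps\log\kappa-\frac b2\Big(\rho-\frac{\rho\eps}2\Big)+o(1),$$
so that
\begin{equation}\label{eq:constr}
J(f)-J(f_0)=\frac{b\rho\eps}4-h(\rho)+2\rho\eps\log\kappa+o(1).
\end{equation}

\emph{A cell.} Let $n=\lfloor\sqrt{2q}\rfloor$ and $\lambda=n/q$. Let $f$ indicate that at least two coordinates equal $1$, and let $E_j$ be the event that exactly $j$ do. Up to factors $1+O(\lambda)$, the sets $E_0,E_1,E_2$ have measures $1,\lambda,\lambda^2/2$, and $T_\rho f$ equals $(\eps\lambda)^2/2,\ \rho\eps\lambda,\ \rho^2$ on them. The remaining points have measure $O(\lambda^3)$ and satisfy $T_\rho f\ge\rho^2$. So the table holds with $\kappa=\sqrt2$, and \eqref{eq:constr} has a positive limit when $b>c(\rho)$. The mean of $f$ is $1/q+O(q^{-3/2})$, and we add or delete points to make it exactly $1/q$. This proves part 2 of Theorem \ref{thm1}.

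\emph{A partition.} Let $m=\lfloor\sqrt q\rfloor$ and cut $[m^2]$ into $m$ blocks of size $m$. For two blocks $K,K'$,
$$qT_\rho\one_{K\times K'}(y)=q\big(\rho\one_K(y_1)+\eps m/q\big)\big(\rho\one_{K'}(y_2)+\eps m/q\big).$$
This fits the table with $\kappa=1$, so \eqref{eq:constr} has a positive limit when $b>c(\rho)+4\log2$. Complete each of the $m^2$ squares to a cell by adding $q-m^2=O(\sqrt q)$ unused points of $[q]^2$. Divide the rest of $[q]^2$ into $q-m^2$ further cells. These have $J\ge0$ by Jensen's inequality, so their negative contribution to the average of $J(f)-J(f_0)$ over the $q$ cells is $O(s/\sqrt q)$. That average is therefore positive for large $q$. With Lemma \ref{lem:interval}, this proves the upper bound in Theorem \ref{thm2}.

\subsection{Cells close to a dictator}
The error term in \eqref{eq:gap} is too coarse near a dictator, so this case needs its own argument. (For $q=2$, local optimality was proved by Yu \cite{yulocal} using hypercontractivity.) We begin with an estimate valid for any set $A$ in any finite product. Let $v_i$ be the average of $v$ over coordinates $i+1,\ldots,n$, and put
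$$\mathcal E=\sum_{i=1}^n\av{(\sqrt{v_i}-\sqrt{v_{i-1}})^2},\qquad\ell_i=\log\frac{v_i(X)}{v_{i-1}(X)},\qquad\ell_i^*=\ell_i\one\{\ell_i\ge1\}.$$
The $\ell_i$ sum to $\sigma$.

\begin{lem}\label{lem:chain}
With $\Delta=\Delta(A)$,
\begin{gather}
\Delta\ge\rho\eps\,\mathcal E\ge\frac{\rho\eps}4(1-e^{-\sigma}),\label{eq:energy}\\
\E\Big|\sigma-\sum_i\ell_i^*\Big|+\E\Big|L-\sum_{i\in S}\ell_i^*\Big|\le C(1+\Delta).\label{eq:jumps}
\end{gather}
\end{lem}
\begin{proof}
Condition on the first $i-1$ coordinates of $X$, $Y$ and $\one_S$. Then $X_i$ has density $p_i(a)=v_i(X_{<i},a)/v_{i-1}(X_{<i})$, and $Y_i$ has density $m_i=\rho p_i+\eps$. Also $\mathcal E=\sum_i\E\av{(\sqrt{p_i}-1)^2}$. Put $\Lambda=\sum_i\log m_i(Y_i)$. For $m=\rho p+\eps$,
$$\rho p\log p-m\log m=\rho\kl(p,m)+\eps\kl(1,m)\ge\rho(\sqrt p-\sqrt m)^2+\eps(1-\sqrt m)^2\ge\rho\eps(\sqrt p-1)^2.$$
Averaging and summing gives $\rho\sigma-\E\Lambda\ge\rho\eps\mathcal E$.

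The joint law of $(X,Y)$ is $\prod_i\PP(y_i\mid x_{<i})\PP(x_i\mid x_{<i},y_i)$. Dividing it by $e^\Lambda$ and summing over $x$ leaves the uniform law of $y$. Hence $\E e^{L-\Lambda}=\av{T_\rho v}=1$. By Jensen's inequality $\E L\le\E\Lambda$, which proves the first bound in \eqref{eq:energy}. For the second, $v_i\le e^\sigma$ gives
$$\mathcal E\ge\frac{\sum_i\av{(v_i-v_{i-1})^2}}{4e^\sigma}=\frac{e^\sigma-1}{4e^\sigma}.$$

We also have $\E|L-\Lambda|=\E(\Lambda-L)+2\E(L-\Lambda)_+\le\Delta+2$. For \eqref{eq:jumps}, it remains to bound the sums of $\zeta_i=\ell_i-\ell_i^*$ and of $\zeta_i'=\log m_i(Y_i)-\one\{i\in S\}\ell_i^*$. As $\av{p_i-1}=0$, their conditional first and second moments are the averages of the following functions of $p=p_i$:
\begin{align*}
\zeta_i:&\quad\one_{\{p<e\}}\,p\log p-(p-1), &&\one_{\{p<e\}}\,p\log^2p;\\
\zeta_i':&\quad m\log m-\rho\one_{\{p\ge e\}}\,p\log p-\rho(p-1), &&\rho p\big(\log m-\one_{\{p\ge e\}}\log p\big)^2+\eps\log^2m.
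\end{align*}
Each is $O((p-1)^2)$ near $1$, bounded on bounded sets, and $O(p)$ at infinity. So each is at most $C(\sqrt p-1)^2$ in absolute value. Splitting $\sum_i\zeta_i$ or $\sum_i\zeta_i'$ into its conditional means and a martingale bounds its $L^1$ norm by $C\mathcal E+\sqrt{C\mathcal E}$. Now use \eqref{eq:energy}.
\end{proof}

One coordinate of $[q]^n$ carries at most $s$ nats. A set smaller than a cell must therefore spread its information, and the next lemma measures the resulting loss.

\begin{lem}\label{lem:small}
If $A\subseteq[q]^n$ has measure $e^{-s-t}$ with $t>0$, then
$$\E(L-t)_+\le\rho s-c_0\min(s,t)+C.$$
\end{lem}
\begin{proof}
Let $\sigma=s+t$, $\tau=\min(t,\sigma/2)$ and $\Psi(r)=\E(L-r)_+$. Since $\Psi$ is convex and $\Psi(\sigma)=0$, the ratio $\Psi(r)/(\sigma-r)$ is nonincreasing for $r<\sigma$. We bound it at $r=0$ and at $r=\tau$. First,
$$\Psi(0)\le\E L+1=\rho\sigma-\Delta+1.$$

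Next, $0\le\ell_i^*\le s\le\sigma-\tau$. Scale the $\ell_i^*$ down, if necessary, so that their sum is at most $\sigma$. By \eqref{eq:jumps} the expected total change is at most $C(1+\Delta)$. The function $\ell\mapsto\E_S(\sum_{i\in S}\ell_i-\tau)_+$ is convex and nondecreasing on the polytope $\{0\le\ell_i\le\sigma-\tau,\ \sum_i\ell_i\le\sigma\}$. As $\tau\le\sigma/2$, each vertex has at most two nonzero entries, bounded by $\sigma-\tau$ and $\tau$. So the function is at most $\rho^2(\sigma-\tau)+\rho\eps(\sigma-2\tau)$. Since $S$ is independent of $X$, \eqref{eq:jumps} gives
$$\Psi(\tau)\le\rho(\sigma-\tau)-\rho\eps\tau+C_1(1+\Delta).$$

Use this bound if $C_1(1+\Delta)\le\rho\eps\tau/2$, and the bound on $\Psi(0)$ otherwise. In both cases $\Psi(t)/s\le\rho-(c_1\tau-2)/\sigma$. Finally, $s\tau/\sigma\ge\min(s,t)/2$.
\end{proof}

\begin{lem}\label{lem:local}
There is a constant $\theta_0>0$ such that, for large $q$, every cell $f$ with $0<\av{|f-f_0|}\le2\theta_0/q$ satisfies $J(f)<J(f_0)$.
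\end{lem}
\begin{proof}
Write $f-f_0=\one_{A_+}-\one_{A_-}$, where $A_+$ and $A_-$ are disjoint and each has measure $\theta/q$. Put $z=qT_\rho f$, $z_0=\eps+\rho qf_0$ and $z_\pm=qT_\rho\one_{A_\pm}$. Then $z-z_0=z_+-z_-$ and $\av{z_\pm}=\theta$. Self-adjointness of $T_\rho$ gives $\av{f_0(z-z_0)}=-\rho\theta$. Since $\delta s^2=b$,
\begin{equation}\label{eq:linear}
\av{\Phi'(z_0)(z-z_0)}=-\rho\theta\big(\Phi'(\eps+\rho q)-\Phi'(\eps)\big)=-\theta\big(\rho s+O(1)\big).
\end{equation}

Consider the remainder $\Phi(z)-\Phi(z_0)-\Phi'(z_0)(z-z_0)$. It is convex in $z$, vanishes at $z_0$, and equals $z_0^{1-\delta}$ at $0$. Where $z\le z_0$, it is therefore at most $\eps^{-\delta}z_-$. Where $z>z_0$, it is at most
$$(z-z_0)\big(\Phi'(z)-\Phi'(z_0)\big)\le\eps^{-\delta}z_+\log(1+z_+/\eps),$$
because $\Phi''(r)\le\eps^{-\delta}/r$ for $r\ge\eps$. Let $t=\log(1/\theta)$, and let $L$ be the variable associated with the set $A_+$. By Lemma \ref{lem:small},
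$$\av{z_+\log(1+z_+/\eps)}=\theta\,\E\log(1+e^{L-t}/\eps)\le\theta\big(\rho s-c_0\min(s,t)+C\big).$$
Adding \eqref{eq:linear} and using $\eps^{-\delta}=1+O(s^{-2})$, we get
$$J(f)-J(f_0)\le\theta\big(C-c_0\min(s,t)\big).$$
This is negative when $q$ and $1/\theta$ are large.
\end{proof}

\subsection{From cells to random sets}
We now show that if $\Delta(A)$ is bounded, then almost all of the information in a cell is carried by a few symbols that can be recognized from the one-coordinate marginals. This is in the spirit of the structure theorems of Friedgut and Bourgain \cite{friedgut}, though we do not use them. We need one known fact.

\begin{lem}\label{lem:convex}
For $v\ge0$, the function $u\mapsto\Ent(T_uv)$ is convex on $[0,1]$. In particular, $\Ent(T_uv)\le u\Ent(v)$.
\end{lem}
\noindent This is an instance of the Bochner-type computation of Caputo, Dai Pra and Posta \cite{cdp}. The appendix gives a short proof.

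Given a set $\mathcal H\subseteq[n]\times[q]$ of \emph{heavy} pairs, write
$$B(y)=\{(i,a)\in\mathcal H:y_i=a\},\qquad B=B(X),\qquad B_S=\{(i,a)\in B:i\in S\}.$$
If the heavy pairs have weights $w_{ia}$, then $w(B)$ denotes the total weight of $B$.

\begin{lem}\label{lem:heavy}
Consider a sequence of cells $A$ with $q\to\infty$ and $\Delta(A)=O(1)$. There are positive numbers $\eta\to0$ and sets $\mathcal H$ with weights $w_{ia}\ge\eta$ such that
$$|\mathcal H|/q=o(1/s),\qquad\E|B|=O(1),\qquad\E|w(B)-1|=o(\eta),\qquad\E|L/s-w(B_S)|=o(1).$$
\end{lem}
\begin{proof}
Let $\gamma_{ia}=q\,\PP(X_i=a)$. To begin with, call $(i,a)$ heavy if $\gamma_{ia}\ge e^{\sqrt s}$, and give it the weight $w_{ia}=(\log\gamma_{ia})/s$.

\emph{Step 1: the number of heavy pairs.} Put $k=1+v$ and $k_i=1+v_i$. For $y\in[q]^{i-1}$ define
$$W_{ia}(y)=\big(\sqrt{k_i(y,a)}-\sqrt{k_{i-1}(y)}\big)^2\in[0,q+1],\qquad m_{ia}=\av{W_{ia}}.$$
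Adding $1$ to two numbers brings their square roots closer, so \eqref{eq:energy} gives
\begin{equation}\label{eq:msum}
\frac1q\sum_{i,a}m_{ia}\le\mathcal E=O(1).
\end{equation}
We have $\av{k_i(\cdot,a)}=1+\gamma_{ia}$ and $\av{k_{i-1}}=2$. The function $(\sqrt a-\sqrt{a'})^2$ is jointly convex and at most $a+a'$, so
\begin{equation}\label{eq:mgamma}
\big(\sqrt{1+\gamma_{ia}}-\sqrt2\big)^2\le m_{ia}\le\gamma_{ia}+3.
\end{equation}
Thus $\E|B|=\frac1q\sum_{\mathcal H}\gamma_{ia}=O(1)$, and $|\mathcal H|/q=O(e^{-\sqrt s})$.

\emph{Step 2: the mean weight.} Let $u=s^{-1/2}$, which is less than $\rho$ for large $q$. Convexity at the points $u<\rho<1$ (Lemma \ref{lem:convex}) gives $\Ent(T_uv)\ge us-\Delta(A)/\eps$. Therefore
$$\Ent(T_uk)\ge\Ent(T_uv)-2\log2\ge us-O(1).$$
Let $U_{ia}=T_u[k_i(\cdot,a)]$ and $V_i=T_uk_{i-1}\ge1$, which are functions on $[q]^{i-1}$. The chain rule reads $\Ent(T_uk)=\sum_i\av{\kl(T_uk_i,V_i)}$, and $(T_uk_i)(\cdot,a)=uU_{ia}+(1-u)V_i$. Using convexity of $\kl$ and dividing by $u$,
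\begin{equation}\label{eq:lower}
s-O(\sqrt s)\le\frac1q\sum_{i,a}\av{\kl(U_{ia},V_i)}.
\end{equation}

If $V\ge1$ and $W=(\sqrt U-\sqrt V)^2$, then $\kl(U,V)\le W(C+\log(1+W))$. By homogeneity it suffices to check this for $V=1$, and there $\kl(U,1)/W-\log(1+W)$ extends continuously to $[0,\infty)$ and tends to $-1$. Joint convexity gives $(\sqrt{U_{ia}}-\sqrt{V_i})^2\le T_uW_{ia}$. With $\psi(r)=(1+r)\log(1+r)$, it follows that
$$\av{\kl(U_{ia},V_i)}\le Cm_{ia}+\av{\psi(T_uW_{ia})}.$$
By Lemma \ref{lem:convex},
$$\av{\psi(T_uW_{ia})}=\psi(m_{ia})+\Ent\big(T_u(1+W_{ia})\big)\le\psi(m_{ia})+u\av{\psi(W_{ia})}.$$
As $\psi(r)\le r(1+\log(1+r))$, we obtain
$$\av{\kl(U_{ia},V_i)}\le m_{ia}\big(\log(1+m_{ia})+O(\sqrt s)\big).$$
Insert this in \eqref{eq:lower} and apply \eqref{eq:msum} and \eqref{eq:mgamma}. Pairs that are not heavy contribute $O(\sqrt s)$ in total. For a heavy pair and large $q$, $m_{ia}\log(1+m_{ia})\le\gamma_{ia}(1+\log\gamma_{ia})$. Hence
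\begin{equation}\label{eq:meanweight}
\E w(B)=\frac1{qs}\sum_{\mathcal H}\gamma_{ia}\log\gamma_{ia}\ge1-O(s^{-1/2}).
\end{equation}

\emph{Step 3: concentration.} Under the uniform measure,
$$\av{e^{sw(B(\cdot))}}\le\prod_i\Big(1+\frac1q\sum_{a:(i,a)\in\mathcal H}\gamma_{ia}\Big)\le e^{\E|B|}=O(1).$$
Change measure to the laws of $X$ and of $Y$, and note that $B_S\subseteq B(Y)$. This gives $\E e^{sw(B)-s}=O(1)$ and $\E e^{sw(B_S)-L}=O(1)$. So the positive parts of $sw(B)-s$ and $sw(B_S)-L$ have mean $O(1)$. By \eqref{eq:meanweight}, $\E w(B_S)=\rho\E w(B)$ and $\E L\le\rho s$, both variables have mean at least $-O(\sqrt s)$. Therefore
$$\E|w(B)-1|+\E|L/s-w(B_S)|=O(s^{-1/2}).$$

\emph{Step 4: removing small weights.} Let $N=\lfloor\sqrt{\log s}\rfloor$. The intervals $[N^{-j-1},N^{-j})$, $1\le j\le N$, are disjoint. For some $j$, the expected number of elements of $B$ with weight in that interval is therefore $O(1/N)$. Take $\eta=N^{-j}$, which is at least $s^{-1/4}$ for large $q$, and delete from $\mathcal H$ all pairs of weight below $\eta$. The expected weight deleted from $B$ is at most $\eta\cdot O(1/N)+(\eta/N)\E|B|=o(\eta)$. As $s^{-1/2}=o(\eta)$, all four claims follow.
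\end{proof}

With this $\mathcal H$, let $\Omega_i=\{a:(i,a)\notin\mathcal H\}$, which is nonempty for large $q$. The points $y$ with a given value of $B(y)$ form a product of the $\Omega_i$ over the coordinates not occurring in that value. Given $B$, the point $X$ is uniform on a subset $A_B$ of this product. Write $\mu_B$ for the relative measure of $A_B$, and $H$ for Shannon entropy.

\begin{lem}\label{lem:reduce}
In the setting of Lemma \ref{lem:heavy},
$$\Delta(A)\ge H(B_S)-\rho H(B)+\frac{\rho\eps}4\E(1-\mu_B)-o(1).$$
\end{lem}
\begin{proof}
Let $\nu$ be the law of $B(Y')$. On its support, $\nu(Z)=\nu(\emptyset)\prod_{(i,a)\in Z}|\Omega_i|^{-1}$, and $\nu(\emptyset)=1-o(1/s)$. Write $D(\cdot\|\cdot)$ for relative entropy. Each element of $B$ lies in $B_S$ with probability $\rho$, so the terms $\log|\Omega_i|$ cancel in
\begin{equation}\label{eq:cancel}
\rho D(B\|\nu)-D(B_S\|\nu)=H(B_S)-\rho H(B)+\eps\log\nu(\emptyset).
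\end{equation}

Let $Y^*$ be $Y$ conditioned on $B(Y')=\emptyset$, an event independent of $(X,S)$. Let $D^*$ be the relative entropy of $Y^*$ from the uniform law. Gibbs' inequality gives $\E\log T_\rho v(Y^*)\le D^*$. Since $L\le s$, it follows that $\E L\le D^*+o(1)$.

We have $B(Y^*)=B_S$. Given $(B,B_S)$, the coordinates of $Y^*$ not occurring in $B$ are a $\rho$-noisy copy of a uniform point of $A_B$, with noise over the alphabets $\Omega_i$. The coordinates occurring in $B\setminus B_S$ are independent of these and uniform on their $\Omega_i$. The chain rule and convexity of relative entropy give
\begin{align*}
s&=D(B\|\nu)+\E\log(1/\mu_B),\\
D^*&\le D(B_S\|\nu)+\E\big[\rho\log(1/\mu_B)-\Delta(A_B)\big].
\end{align*}
Subtract the second line from $\rho$ times the first. Then use \eqref{eq:cancel}, and apply \eqref{eq:energy} to $A_B$.
\end{proof}

\subsection{The entropy of a thinned set}
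The constant $c(\rho)$ comes from the next lemma. Here $B$ is any random subset of a finite set, and $B_u$ keeps each element of $B$ independently with probability $u$. The basic bound $H(B_\rho)\ge\rho H(B)$ is of Shearer's type. For sets of a fixed size, related refinements appear in the entropy approach to the Kruskal-Katona theorem \cite{chaoyu}. Our sets have variable size and only a nearly fixed weight. We differentiate twice in the thinning parameter, as Yu and Johnson \cite{yj} did for integer-valued variables.

\begin{lem}\label{lem:thin}
Every $B$ satisfies $H(B_\rho)\ge\rho H(B)$. Suppose in addition that $B$ is never empty, that the elements have weights $w_x\ge\eta>0$, and that any two possible values of $w(B)$ differ by at most $\xi\eta$, where $0\le\xi<1$. Then, with $\chi=\E(1-1/|B|)$,
$$H(B_\rho)-\rho H(B)\ge h(\rho)+\frac{c(\rho)}2\rho\eps\chi-4\xi h(\rho)\E|B|.$$
\end{lem}
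\begin{proof}
Fix $0<u<1$. Put $\bar u=1-u$, $R=B\setminus B_u$, $H(u)=H(B_u)$ and $P(Z)=\PP(B_u=Z)$. Conditionally on $B_u=Z$, let
$$r_x=\PP(x\in R),\qquad r_{xy}=\PP(x,y\in R)\ \ (x\ne y),\qquad r_{xx}=0,\qquad r=\sum_xr_x.$$
Sums below run over ordered pairs of elements with $r_x,r_y>0$.

\emph{Step 1: the second derivative.} We claim that
\begin{equation}\label{eq:second}
-H''(u)=\frac{\E|B|}u+\frac{\E\Gamma}{\bar u^2},\qquad\text{where }\Gamma=\sum_{x,y}\kl(r_{xy},r_xr_y).
\end{equation}
The support of $P$ does not depend on $u$, and $-H''=\sum_ZP''\log P+\sum_Z(P')^2/P$. For any fixed function $\phi$,
$$\frac{d^2}{du^2}\E\phi(B_u)=\bar u^{-2}\,\E\sum_{x\ne y\in R}\big[\phi(B_u\cup\{x,y\})-\phi(B_u\cup\{x\})-\phi(B_u\cup\{y\})+\phi(B_u)\big].$$
Also $P(Z\cup\{x\})=(u/\bar u)r_xP(Z)$ and $P(Z\cup\{x,y\})=(u/\bar u)^2r_{xy}P(Z)$ for distinct $x,y\notin Z$. Hence
$$\sum_ZP''\log P=\bar u^{-2}\,\E\sum_{x,y}r_{xy}\log\frac{r_{xy}}{r_xr_y}.$$
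Next, $P'(Z)/P(Z)$ is the conditional mean of $|B_u|/u-|R|/\bar u$ given $B_u=Z$. This variable has second moment $\E|B|/(u\bar u)$ and conditional variance $\bar u^{-2}(\sum_{x,y}r_{xy}+r-r^2)$. As $\E r=\bar u\E|B|$,
$$\sum_Z\frac{(P')^2}P=\frac{\E|B|}u+\bar u^{-2}\,\E\Big(r^2-\sum_{x,y}r_{xy}\Big).$$
This proves \eqref{eq:second}. In particular $H(u)$ is concave, which gives the first assertion of the lemma.

\emph{Step 2: a lower bound on $\Gamma$.} Let $\beta=2\log2$. Under the additional assumptions we show that, conditionally on $B_u=Z$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge\PP(|R|=1)+(2-\beta)\PP(|R|=2)-4\xi\,\PP(R\ne\emptyset).
\end{equation}
The possible values of $w(R)$ differ by less than $\eta$, so no possible value of $R$ strictly contains another. If $R$ can be empty, it is always empty and \eqref{eq:Gamma} is trivial. Otherwise let $w_*\ge\eta$ be the largest possible $w(R)$. Then $1-\xi\le w(R)/w_*\le1$. Set
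$$\omega_x=\min(w_x/w_*,\,2^{-1/2}).$$
Call $x$ \emph{terminal} if $\{x\}$ is a possible value of $R$. A terminal $x$ has $r_{xy}=0$ for all $y$. Define $K_{xy}=1$ if $x$ or $y$ is terminal, and $K_{xy}=2\omega_x\omega_y\le1$ otherwise. Since $\kl(a,a')=\sup_t\{at-a'(e^t-1)\}$,
\begin{equation}\label{eq:dual}
\Gamma\ge\sum_{x,y}r_{xy}\log(1-K_{xy})+\sum_{x,y}r_xr_yK_{xy},
\end{equation}
with the convention $0\log0=0$.

Let $p=\PP(|R|=1)$, and let $M$ be the sum of $r_x\omega_x$ over nonterminal $x$. Then $d=1-p-M\ge0$. The terminal $r_x$ sum to $p$, and the others sum to at least $2(1-p)$. So the second sum in \eqref{eq:dual} is at least
$$p^2+4p(1-p)+2(1-p-d)^2\ge2-p^2-4d\ge2-p-4d=p+4M-2(1-p).$$
Consequently $\Gamma\ge p+\E[\varphi(R)\one\{|R|\ge2\}]$, where
$$\varphi(R)=4z-2+\sum_{x\ne y\in R}\log(1-2\omega_x\omega_y),\qquad z=\sum_{x\in R}\omega_x\le1.$$
In this sum $2\omega_x\omega_y\le1/2$. Let $Q=\sum_{x\in R}\omega_x^2$. There are three cases.
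\begin{itemize}
\item Some $x\in R$ has $\omega_x=2^{-1/2}$. Then $Q\ge1/2$. Using $\log(1-t)\ge-\beta t$ on $[0,1/2]$, we get $\varphi(R)\ge4z-2-\beta(2z^2-1)$. This is concave in $z\in[2^{-1/2},1]$, with endpoint values $2\sqrt2-2$ and $2-\beta$. So $\varphi(R)\ge2-\beta$.
\item There is no such $x$, and $|R|=2$. Then $z\ge1-\xi$, and $\varphi(R)\ge2-\beta-4\xi$.
\item There is no such $x$, and $|R|\ge3$. Again $z\ge1-\xi$. We have $\sum_{x\ne y}\omega_x^2\omega_y^2\le\min(Q^2,1/4)\le Q/2$. Using $\log(1-t)\ge-t-t^2$ on $[0,1/2]$,
$$\varphi(R)\ge4z-2-2(z^2-Q)-2Q=-2(1-z)^2\ge-4\xi.$$
\end{itemize}
This proves \eqref{eq:Gamma}.

\emph{Step 3: integration.} Given $|B|=k$, the size of $R$ is binomial with parameters $k$ and $\bar u$. In particular $\PP(R\ne\emptyset)\le\bar u\E|B|$. So \eqref{eq:second} and \eqref{eq:Gamma} give
$$-u\bar uH''(u)\ge\E M_{|B|}(u)-4\xi\E|B|,\qquad M_k(u)=k\bar u+ku^k+(2-\beta)\binom k2u^{k-1}\bar u.$$
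The appendix verifies the elementary inequality
\begin{equation}\label{eq:Mk}
M_k(u)\ge1+2(1-1/k)(1-\beta u\bar u)\qquad(k\ge1,\ 0\le u\le1).
\end{equation}
Since $h''(u)=-1/(u\bar u)$, it follows that
$$H(u)-(1-4\xi\E|B|)h(u)-2\chi\big(h(u)-u\bar u\log2\big)$$
is concave on $[0,1]$. It equals $0$ at $u=0$ and $H(B)$ at $u=1$, so it is at least $\rho H(B)$ at $u=\rho$. Finally, $2(h(\rho)-\rho\eps\log2)=c(\rho)\rho\eps/2$.
\end{proof}

\subsection{Dictators are optimal when $b<c(\rho)$}
Suppose that part 1 of Theorem \ref{thm1} fails. Then along a sequence $q\to\infty$ there are cells $f=\one_A$, none of them a dictator, with $J(f)\ge J(f_0)$. By \eqref{eq:taylor}, $\Delta(A)\le\rho s-J(f_0)=O(1)$. So Lemmas \ref{lem:heavy} and \ref{lem:reduce} apply.

By Markov's inequality there are numbers $\xi\to0$ such that the event $\mathcal G=\{|w(B)-1|\le\xi\eta/2\}$ has probability $1-o(1)$. Let $\chi=\E[1-1/|B|\mid\mathcal G]$. We have $H(B_S)\ge H(B_S\mid\one_{\mathcal G})$ and $H(B)\le H(B\mid\one_{\mathcal G})+o(1)$. Apply the second assertion of Lemma \ref{lem:thin} conditionally on $\mathcal G$, and the first conditionally on its complement. With Lemma \ref{lem:reduce}, this gives
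\begin{equation}\label{eq:final1}
\Delta(A)\ge h(\rho)+\frac{c(\rho)}2\rho\eps\chi+\frac{\rho\eps}4\E(1-\mu_B)-o(1).
\end{equation}

On $\mathcal G$ we have $w(B_S)\le2$, and hence $(L/s)^2\ge w(B_S)^2-4|L/s-w(B_S)|$. For nonempty $B$, the Cauchy-Schwarz inequality gives
$$\E[w(B_S)^2\mid B]=\rho^2w(B)^2+\rho\eps\sum_{(i,a)\in B}w_{ia}^2\ge w(B)^2\big(\rho-\rho\eps(1-1/|B|)\big).$$
By Lemma \ref{lem:heavy}, therefore,
\begin{equation}\label{eq:final2}
\E(L/s)^2\ge\rho-\rho\eps\chi-o(1).
\end{equation}
Substituting \eqref{eq:final1} and \eqref{eq:final2} in \eqref{eq:gap},
$$0\le J(f)-J(f_0)\le-\frac{c(\rho)-b}2\rho\eps\chi-\frac{\rho\eps}4\E(1-\mu_B)+o(1).$$

It follows that $\chi\to0$, so $\PP(|B|=1)\to1$, and also that $\E\mu_B\to1$. Hence some possible value $\{(i,a)\}$ of $B$ has $\mu_B=1-o(1)$. The set $\{y:B(y)=\{(i,a)\}\}$ has measure $(1-o(1))/q$ and lies in $\{y_i=a\}$. So $f$ differs from the dictator $\one\{y_i=a\}$ on a nonempty set of measure $o(1/q)$. Lemma \ref{lem:local} now gives $J(f)<J(f_0)$, a contradiction.

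This proves part 1 of Theorem \ref{thm1}. The limit in that theorem follows from its two parts and Lemma \ref{lem:interval}. The lower bound in Theorem \ref{thm2} follows from $\mathcal I_q\subseteq\mathcal I_q^\sym$.

\section{An Example with Four Symbols}
The binary endpoint $1/2$ already fails at $q=4$. Let $n=2$, and let $F(y)$ record the parities of $y_1$ and $y_2$. This is the partition of Section \ref{sec:constr} with $m=2$. With $p=(1-\rho)/2$,
$$\frac{g^\sym_F(\alpha)}{16}=\big(p^\alpha+(1-p)^\alpha\big)^2-\Big(1-\frac{3p}2\Big)^\alpha-3\Big(\frac p2\Big)^\alpha.$$
At $p=0.02$ and $\alpha=1/2$, the right side is $1.28-\sqrt{0.97}-0.3$. This is negative because $0.98^2<0.97$. So $F$ beats $F_0$, and at least one of its cells beats the dictator.

For fixed $0<\alpha<1$ and $p\to0$, the right side is $p^\alpha(2-3\cdot2^{-\alpha})+o(p^\alpha)$. Thus $g_F^\sym$ has a zero that tends to $\log_2(3/2)\approx0.585$, and dictators are beaten at low noise for every smaller positive exponent.

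\section{Appendix}
\emph{Proof of Lemma \ref{lem:convex}.} Assume that $v$ is not identically zero and that $0<u<1$, so that $z=T_uv>0$. Let $D_i$ be the identity minus the average over coordinate $i$. Then $u\,\partial_uz=\sum_iD_iz$ and $u^2\partial_u^2z=\sum_{i\ne j}D_iD_jz$. Hence
$$u^2\frac{d^2}{du^2}\Ent(z)=\sum_i\Big\langle\frac{(D_iz)^2}z\Big\rangle+\sum_{i\ne j}\Big\langle\frac{D_iz\,D_jz}z+(D_iD_jz)\log z\Big\rangle.$$
Fix $i\ne j$. Take a uniform point, and independent uniform replacements for its coordinates $i$ and $j$. Let $z_{00},z_{10},z_{01},z_{11}$ be the values of $z$ after replacing neither, the first, the second, or both. The four values have the same mean, and their joint law is invariant under flipping either index. Therefore
\begin{align*}
\Big\langle\frac{D_iz\,D_jz}z\Big\rangle&=\E\frac{(z_{00}-z_{10})(z_{00}-z_{01})}{z_{00}}=\E\Big[\frac{z_{10}z_{01}}{z_{00}}-z_{11}\Big],\\
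\av{(D_iD_jz)\log z}&=\av{z\,D_iD_j\log z}=\E\Big[z_{11}\log\frac{z_{00}z_{11}}{z_{10}z_{01}}\Big].
\end{align*}
The sum of these is $\E\kl(z_{11},z_{10}z_{01}/z_{00})\ge0$. Convexity extends to the endpoints by continuity, and $\Ent(T_0v)=0$ gives the last claim.

\medskip
\emph{Proof of \eqref{eq:Mk}.} Equality holds for $k=1$ and $k=2$. For $k=3$, the left side minus the right side is
$$\frac23-\Big(3-\frac{4\beta}3\Big)u\bar u-3(\beta-1)u^2\bar u.$$
Since $\beta=1.386\ldots$, both $3-4\beta/3$ and $3(\beta-1)$ lie in $(0,4/3)$. Also $u^2\bar u\le u\bar u\le1/4$, so the difference is nonnegative.

Let $k\ge4$ and $y=k\bar u$. The right side of \eqref{eq:Mk} is at most $3$, so we may assume $y\le3$. Put $t=1-y/4$. Then $u\ge t$, $u^k=(1-y/k)^k\ge t^4$, and $(1-1/k)\beta\ge1$. Dropping the last term of $M_k$, the difference of the two sides is at least
$$y-3+kt^4+\frac2k(1+yt)=1-4t+\Big(kt^4+\frac4k\Big)-\frac2k(2t-1)^2\ge1-4t+4t^2-(2t-1)^2=0.$$

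\end{document}
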